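\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\muhat}{\hat\mu}
\newcommand{\dkr}{d_{\mathrm{KR}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Koopman-invariant reproducing kernel Hilbert spaces\\ in the mean field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
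For a fixed number of particles, there are kernels whose reproducing kernel Hilbert space is preserved by every smooth particle dynamics. We ask whether any sequence of kernels retains this property in the mean field limit. On the torus of dimension $d\geq2$, invariance under finitely many explicit external fields forces a continuous kernel on probability measures to be a polynomial, that is, a multiple-sum kernel. The degree is bounded by the growth rate of one Koopman operator, with a sharp constant. Adding any one genuine pair interaction leaves only constant functions, and for $M$ particles it forces Koopman norms exponential in $M$. On the circle, in contrast, we construct a universal Lipschitz kernel that is invariant under all external fields, although invariance under all pair interactions remains impossible.
\end{abstract}

\section{Introduction}

Many models of collective behavior are particle systems of the form
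\begin{equation}\label{eq.ode}
\dot x_i=\frac1M\sum_{j=1}^M b(x_i,x_j),\qquad i=1,\dots,M,
\end{equation}
on a state space $X$. For large $M$, one passes to an evolution on the space $\Pb(X)$ of probability measures. Fiedler, Herty, Rom, Segala and Trimpe \cite{FHRST} showed that kernels used to learn observables of such systems admit the same passage. Bounded, equicontinuous, permutation invariant kernels $k^{[M]}$ on $X^M$ converge along a subsequence to a kernel $k$ on $\Pb(X)$. Its reproducing kernel Hilbert space (RKHS) $H_k$ is the limit of the spaces $H_M$ of the $k^{[M]}$, see \cite{FHRST,FHT}. The dynamics motivates these results, but does not enter them.

It does enter as soon as an observable $f$ is to be predicted. The function to be learned is then $f\circ S_t$, where $S_t$ is the flow. One would like the \emph{Koopman operator} $f\mapsto f\circ S_t$ to map the RKHS into itself, a property that underlies error bounds for kernel-based forecasting and spectral methods \cite{KPSSW,BCC}. Since $b$ is typically unknown, one kernel should serve a whole class of systems. For fixed $M$, a Sobolev kernel on $X^M$ does so. Koopman methods are also used on the mean field level \cite{IKR,DisKO}, which leads to the following question.

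\begin{quote}
\emph{Can the kernels be chosen such that each Koopman operator is bounded on $H_M$ uniformly in $M$? Which mean field limits $H_k$ are invariant under the dynamics?}
\end{quote}

We answer this for the $d$-dimensional torus, assuming no regularity of the kernels beyond continuity. The answer depends on $d$, and on whether only \emph{external fields} $b(x,y)=v(x)$ are admitted. It is summarized in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
 & all external fields & all pair interactions\\ \hline
$d=1$ & $H_k$ can be dense in $C(\Pb(X))$ (Thm.~\ref{thm.circle}) & only constants (Thm.~\ref{thm.d1})\\
$d\geq2$ & only polynomials of bounded degree (Thm.~\ref{thm.poly}) & only constants (Thm.~\ref{thm.poly})
\end{tabular}
\caption{Mean field RKHSs that are invariant under a class of smooth dynamics.}
\label{tab}
\end{table}

The second row rests on an estimate for finite $M$. Suppose that $H_M$ is invariant under $2d^2$ explicit trigonometric fields and contains a function that is not a sum of functions of fewer than $n$ particles. Theorem~\ref{thm.lower} states that the Koopman operator of the field $\dot x^1=\sin x^1$ at time $t\geq0$ then has norm at least
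\begin{equation}\label{eq.rate}
e^{n(d-1)t/2}.
\end{equation}
Powers of the double-sum kernels from \cite[Section~5.2]{FHRST} show that the exponent is optimal. One additional genuine interaction forces $n=M$ (Theorem~\ref{thm.inter}).

Previous results on invariance mostly concern a fixed finite-dimensional state space. Sobolev spaces are invariant under sufficiently regular dynamics \cite{KPSSW,CMPSW}, whereas Gaussian and related analytic kernels admit only affine maps \cite{IIS,GAJKR}. The closest in spirit is the work of Ishikawa \cite{Ish}, who bounds Koopman norms on general spaces of smooth functions from below through the action on jets at a periodic point. Our functions need not be differentiable, and the obstruction comes from the Hilbert structure: the Banach space of Lipschitz functions on $\Pb(X)$ is invariant under all flows considered here. To our knowledge, neither the classification nor the bound \eqref{eq.rate} was known.

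Several ideas in the proofs are borrowed. Testing a mixed difference against a tensor power of an operator of small norm is the mechanism of the pattern matrix method \cite{She}. Our operator is a Radon transform, whose smoothing is related to lower bounds for half-space discrepancy \cite{Ale}. We also use ensemble controllability in the manner of \cite{AS}, the small margin of parity functions \cite{For}, and the quasi-invariance of Dirichlet distributions on the circle found by von Renesse and Sturm \cite{RS}.

Section~\ref{sec.prelim} fixes the notation. Section~\ref{sec.finite} treats finitely many particles, and Section~\ref{sec.mfl} the mean field limit. Section~\ref{sec.ex} constructs the invariant kernels, and Section~\ref{sec.concl} concludes.

\section{Preliminaries and notation}\label{sec.prelim}

Throughout, $X=(\R/2\pi\Z)^d$ carries the geodesic distance, and points are written $x=(x^1,\dots,x^d)$. The space $\Pb(X)$ is compact for the Kantorovich--Rubinstein distance $\dkr$. For $\vec x\in X^M$, let $\muhat[\vec x]=\frac1M\sum_i\delta_{x_i}$. Every $\mu\in\Pb(X)$ is a limit of measures $\muhat[\vec x_M]$ with $\vec x_M\in X^M$ and $M\to\infty$.

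A \emph{law} is a function $b\in C^\infty(X\times X,\R^d)$. It is an \emph{external field} if $b(x,y)=v(x)$, and \emph{interacting} otherwise. Let $S^{b,M}_t$ be the flow of \eqref{eq.ode}. The equation
\[
\partial_t\mu+\operatorname{div}\Big(\mu\int b(\cdot,y)\dd\mu(y)\Big)=0
\]
is well posed and defines a group $(S^b_t)_{t\in\R}$ of Lipschitz maps of $\Pb(X)$, see \cite{Dob,Gol}. Mass is transported along the velocity field, and in particular
\begin{equation}\label{eq.intertwine}
S^b_t\muhat[\vec x]=\muhat[S^{b,M}_t\vec x].
\end{equation}
Diffeomorphisms of $X$ act on $X^M$ particle by particle, and on $\Pb(X)$ by push-forward. With the unit vectors $e_i$, we set
\[
\V=\{\sin(x^j)e_i,\ \cos(x^j)e_i : 1\leq i,j\leq d\},\qquad v_*=\sin(x^1)e_1\in\V .
\]

\subsection{Koopman operators on reproducing kernel Hilbert spaces}

Kernels are real, symmetric and positive semidefinite, and $k_1\preceq k_2$ means that $k_2-k_1$ is a kernel. A continuous kernel on a compact metric space has a separable RKHS of continuous functions. It is \emph{universal} if this RKHS is uniformly dense in the continuous functions.

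\begin{definition}
For a kernel $k$ on a set $Y$ and a map $S:Y\to Y$, let $(k\circ S)(y,y')=k(Sy,Sy')$ and
\[
\Gamma_k(S)=\inf\{C\geq0: k\circ S\preceq C^2k\}\in[0,\infty].
\]
We call $H_k$ \emph{invariant} under $S$ if $f\circ S\in H_k$ for all $f\in H_k$. It is invariant under a law if it is invariant under the corresponding flow at every time $t\in\R$.
\end{definition}

We use the following standard facts, cf.\ \cite[Chapter~5]{PR}.
\begin{enumerate}
\item $H_k$ is invariant under $S$ if and only if $\Gamma_k(S)<\infty$, and then $\Gamma_k(S)$ is the norm of $f\mapsto f\circ S$ on $H_k$. In particular, $\Gamma_k$ is submultiplicative.
\item If $k_1\preceq k_2$ are kernels, then $k_1^n\preceq k_2^n$.
\item For a kernel $k$ on $\Pb(X)$, the RKHS of $k|_M(\vec x,\vec x')=k(\muhat[\vec x],\muhat[\vec x'])$ on $X^M$ consists of the functions $f|_M(\vec x)=f(\muhat[\vec x])$ with $f\in H_k$.
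\end{enumerate}

As in \cite{FHRST}, a continuous kernel $k$ on $\Pb(X)$ is the \emph{mean field limit} of a (sub)sequence of kernels $k^{[M]}$ if $\sup|k^{[M]}-k|_M|\to0$. We abbreviate $\Gamma_M=\Gamma_{k^{[M]}}$. The next observation links the two parts of our question.

\begin{proposition}\label{prop.transfer}
If $k$ is the mean field limit of $k^{[M]}$, then $\Gamma_k(S^b_t)\leq\liminf_M\Gamma_M(S^{b,M}_t)$. Conversely, every continuous kernel $k$ on $\Pb(X)$ is the mean field limit of $k^{[M]}=k|_M$, and for this choice $\Gamma_M(S^{b,M}_t)\leq\Gamma_k(S^b_t)$.
\end{proposition}

\begin{proof}
Approximate $\mu_1,\dots,\mu_N$ by configurations in $X^M$. By \eqref{eq.intertwine} and continuity, the Gram matrices of $k^{[M]}$ and $k^{[M]}\circ S^{b,M}_t$ at these configurations converge to those of $k$ and $k\circ S^b_t$ at $\mu_1,\dots,\mu_N$. Matrix inequalities pass to the limit, which gives the first claim. The second follows directly from \eqref{eq.intertwine}.
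\end{proof}

\subsection{The order of an observable}

Let $f\in C(X^M)$, $A\subseteq\{1,\dots,M\}$ and $\vec y^{\,0},\vec y^{\,1}\in X^M$. For $\sigma\in\{0,1\}^A$, let $\vec y^{\,\sigma}$ have the entries $y_i^{\sigma_i}$ for $i\in A$ and $y_i^0$ otherwise. The corresponding \emph{mixed difference} is
\[
\Delta_Af(\vec y^{\,0},\vec y^{\,1})=\sum_{\sigma\in\{0,1\}^A}(-1)^{\sum_i\sigma_i}f(\vec y^{\,\sigma}).
\]

\begin{definition}
The \emph{order} of $f$ is the largest $|A|$ with $\Delta_Af\not\equiv0$, and the zero function has order $0$. The order of a function space is the largest order of its elements.
\end{definition}

Inclusion--exclusion gives $f(\vec x)=\sum_A(-1)^{|A|}\Delta_Af(\vec y^{\,0},\vec x)$. Hence $f$ has order at most $n$ if and only if it is a sum of continuous functions of at most $n$ particles each. The functions of order $0$ are the constants.

\section{Invariant kernels for finitely many particles}\label{sec.finite}

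In this section $M$ is fixed. We work under the following assumption, which includes neither permutation invariance nor a quantitative bound.

\begin{assumption}\label{ass}
Let $d\geq2$ and let $k^{[M]}$ be a kernel on $X^M$ with the following properties.
\begin{enumerate}
\item \emph{(Continuity)} $k^{[M]}$ is continuous.
\item \emph{(Invariance)} Its RKHS $H_M$ is invariant under every external field in $\V$.
\end{enumerate}
\end{assumption}

Let $G$ be the group of diffeomorphisms of $X$ generated by the flows of the fields in $\V$. Then $\Gamma_M(g)<\infty$ for all $g\in G$. We first record that $G$ is large, by a variant of the controllability arguments in \cite{AS}.

\begin{lemma}\label{lem.jets}
Let $d\geq2$ and $q\geq1$. Let $p_1,\dots,p_N\in X$ be distinct, and let $\psi_i$ be orientation preserving local diffeomorphisms near $p_i$ with distinct values $\psi_i(p_i)$. Then some $g\in G$ has the same $q$-jet as $\psi_i$ at $p_i$ for every $i$. In particular, every map from a finite subset of $X$ to $X$ can be approximated arbitrarily well by elements of $G$.
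\end{lemma}

\begin{proof}
\textbf{Step 1.} The Lie algebra generated by $\V$ contains all trigonometric polynomial fields. To see this, let $\Sigma$ be the set of $m\in\Z^d$ such that its complexification contains $e^{\ii m\cdot x}\xi$ for all $\xi\in\mathbb C^d$. Then $\pm e_j\in\Sigma$, and
\[
[e^{\ii m\cdot x}\xi,e^{\ii l\cdot x}\eta]=\ii e^{\ii(m+l)\cdot x}\big((l\cdot\xi)\eta-(m\cdot\eta)\xi\big).
\]
Let $l=\pm e_j$. If $\zeta\neq0$ annihilates all vectors $(l\cdot\xi)\eta-(m\cdot\eta)\xi$, then $l\otimes\zeta=\zeta\otimes m$, which forces $m=l$. So $\Sigma$ is closed under all unit steps $m\to m+l$, except possibly $l\to2l$. That step can be replaced by $l\to l+l'\to2l+l'\to2l$, with a coordinate vector $l'\perp l$. Hence $\Sigma=\Z^d$.

\textbf{Step 2.} The tuples of $q$-jets described in the statement form a manifold $\mathcal J$. It is the product of the space of $N$ distinct points in $X$, of $N$ copies of $\mathrm{GL}^+(d)$, and of a vector space. As $d\geq2$, it is connected.

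Flows on $X$ act on $\mathcal J$ by composition from the left. A field $v$ thereby induces the field on $\mathcal J$ whose value at the jets of $(\psi_i)$ consists of the jets of $(v\circ\psi_i)$, and this prolongation respects Lie brackets. Since the $\psi_i(p_i)$ are distinct, every tangent vector arises from a smooth $v$. By $C^q$-density and finite dimensionality, it also arises from a trigonometric polynomial field. The prolongations of $\V$ are thus bracket generating on a connected manifold. By the Chow--Rashevskii theorem \cite[Chapter~5]{ASa}, their flows act transitively. Starting from the jets of the identity proves the first claim. For the second, perturb the given map to an injective one.
\end{proof}

We can now prove the main estimate. The idea is to place $n$ particles near the repelling hypersurface $\{x^1=0\}$ of $v_*$. Elements of $G$ tilt and shift this hypersurface independently near each particle, and the flow then reveals on which side each particle lies. The resulting observables cannot all have small norm in one Hilbert space.

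\begin{theorem}\label{thm.lower}
Under Assumption~\ref{ass}, let $H_M$ have order $n\geq1$. Then
\[
\Gamma_M(S^{v_*,M}_t)\geq e^{n(d-1)t/2}\qquad\text{for all }t\geq0.
\]
\end{theorem}

\begin{proof}
We use the chart $(u,z)\in\R\times(-\pi,\pi)^{d-1}$ with $u=\tan(x^1/2)$ and $z=(x^2,\dots,x^d)$. In this chart the flow of $v_*$ is $\phi_t(u,z)=(e^tu,z)$. Fix distinct $z_1,\dots,z_M\in(-1,1)^{d-1}$. For $u\in\R^n$ and $a=(a_1,\dots,a_n)$ with $a_i\in[0,1]^{d-1}$, put
\[
\vec x(u,a)=\big((u_1,z_1+a_1),\dots,(u_n,z_n+a_n),(0,z_{n+1}),\dots,(0,z_M)\big).
\]
For $j\in\{0,\dots,d\}^n$, let $w_j=\prod_{i=1}^n(-1)^{j_i}\binom d{j_i}$.

\textbf{Step 1.} We find $f\in H_M$ with
\begin{equation}\label{eq.norm}
\sum_jw_jf(\vec x(j,0))=1 .
\end{equation}
After relabeling the particles, some $f_0\in H_M$ has $\Delta:=\Delta_{\{1,\dots,n\}}f_0(\vec y^{\,0},\vec y^{\,1})\neq0$. By Lemma~\ref{lem.jets}, there is $g\in G$ that maps $(l,z_i)$ close to $y_i^{\,l\bmod2}$ for $i\leq n$ and $0\leq l\leq d$, and maps $(0,z_i)$ close to $y_i^0$ for $i>n$. The binomial coefficients $\binom dl$ with even $l$ sum to $2^{d-1}$, as do those with odd $l$. So $\sum_jw_jf_0(g\vec x(j,0))$ is close to $2^{(d-1)n}\Delta$, and a multiple of $f_0\circ g$ satisfies \eqref{eq.norm}.

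\textbf{Step 2.} Next, we choose a family of diffeomorphisms. Fix an integer $q\geq2$. Consider parameters $p=(c_i,\theta_i)_{i\leq n}$ with $c_i\in[0,1]$ and $\theta_i\in[0,1]^{d-1}$. By Lemma~\ref{lem.jets}, there is $g_p\in G$ that fixes $(0,z_i)$ for $i>n$ and, for $i\leq n$, has the same $q$-jet at $(c_i,z_i)$ as
\[
\psi_{p,i}(u,z)=\big(u-c_i-\theta_i\cdot(z-z_i),\,z\big).
\]
By invariance and Taylor's theorem, for each $p$ there is $R\in\N$ such that $\Gamma_M(g_p)\leq R$ and, in the chart and for all $i\leq n$,
\begin{equation}\label{eq.taylor}
|g_p(y)-\psi_{p,i}(y)|\leq R\,|y-(c_i,z_i)|^{q+1}\quad\text{whenever }|y-(c_i,z_i)|\leq1/R.
\end{equation}
By countable subadditivity, one value of $R$ works for all $p$ in a set $E$ of positive outer Lebesgue measure $|E|^*$. From now on, constants may depend on $k^{[M]},f,q,R$ and $E$, but not on $t$ or on $p\in E$.

\textbf{Step 3.} We now test the functions $f\circ\phi_t\circ g_p$. Let
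\[
\epsilon=e^{-t},\qquad\delta=\epsilon^{1/q}\geq\epsilon,\qquad B=[0,\delta]^{(d-1)n},
\]
and define $u(p,a,j)\in\R^n$ by $u_i=c_i+\theta_i\cdot a_i+j_i\epsilon$. Let $p\in E$, $a\in B$, and let $t$ be large. Then $u(p,a,j)\in[0,2]^n$, and $(u_i,z_i+a_i)$ lies within $O(\delta)$ of $(c_i,z_i)$. Since $\delta^{q+1}=\epsilon\delta$, \eqref{eq.taylor} yields
\[
g_p(u_i,z_i+a_i)=(j_i\epsilon,z_i+a_i)+O(\epsilon\delta),\qquad
\phi_tg_p(u_i,z_i+a_i)=(j_i,z_i)+O(\delta).
\]
The other particles stay fixed. By \eqref{eq.norm} and continuity of $f$, for all large $t$ and all $p\in E$,
\begin{equation}\label{eq.half}
\frac1{|B|}\int_B\sum_jw_j\,(f\circ\phi_t\circ g_p)\big(\vec x(u(p,a,j),a)\big)\dd a\geq\frac12 .
\end{equation}
Define $Q:\R^n\times\R^{(d-1)n}\to H_M$ by $Q(u,a)=|B|^{-1}k^{[M]}(\cdot,\vec x(u,a))$ on $[0,2]^n\times B$ and $Q=0$ elsewhere. For all $p\in\R^{dn}$, set
\[
TQ(p)=\sum_jw_j\int Q(u(p,a,j),a)\dd a .
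\]
By the reproducing property, the left-hand side of \eqref{eq.half} equals $\langle f\circ\phi_t\circ g_p,TQ(p)\rangle$. Therefore
\begin{equation}\label{eq.pointwise}
\|TQ(p)\|\geq\frac1{2R\,\|f\|\,\Gamma_M(\phi_t)}\qquad\text{for }p\in E.
\end{equation}

\textbf{Step 4.} We bound $T$ on $L^2$. Let $h$ be a scalar, bounded, measurable function with compact support. The Fourier transform of $Th$ in the variables $c$, at frequency $\xi\in\R^n$, is
\[
\prod_{i=1}^n(1-e^{\ii\epsilon\xi_i})^d\ \hat h\big(\xi,(-\xi_i\theta_i)_{i\leq n}\big).
\]
Apply Plancherel's theorem in $c$ and substitute $\eta_i=-\xi_i\theta_i$. Since $|1-e^{\ii\epsilon\xi_i}|^{2d}\leq2^{d+1}|\epsilon\xi_i|^{d-1}$, we obtain
\[
\int|Th|^2\dd p=(2\pi)^{-n}\iint\prod_{i=1}^n\frac{|1-e^{\ii\epsilon\xi_i}|^{2d}}{|\xi_i|^{d-1}}\,|\hat h(\xi,\eta)|^2\dd\xi\dd\eta
\leq C\epsilon^{(d-1)n}\int|h|^2 .
\]
Apply this to the coordinates of $Q$ in an orthonormal basis of $H_M$ and sum. As $\int\|Q\|^2\leq2^n|B|^{-1}\max k^{[M]}$, the result is
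\[
\int\|TQ(p)\|^2\dd p\leq C'(\epsilon/\delta)^{(d-1)n}.
\]

\textbf{Step 5.} The inequality in \eqref{eq.pointwise} holds on a measurable set containing $E$, which has measure at least $|E|^*$. Comparing with Step 4, we find $c_q>0$ such that
\[
\Gamma_M(\phi_t)\geq c_q\,e^{(1-1/q)n(d-1)t/2}\qquad\text{for all large }t.
\]
For arbitrary $t>0$, use $\Gamma_M(\phi_t)\geq\Gamma_M(\phi_{\ell t})^{1/\ell}$ and let $\ell\to\infty$ to remove $c_q$. Finally, let $q\to\infty$.
\end{proof}

External fields preserve the order of an observable. An interaction, combined with $G$, always raises it.

\begin{theorem}\label{thm.inter}
Under Assumption~\ref{ass}, suppose that $H_M$ contains a nonconstant function and is invariant under one interacting law $b$. Then $H_M$ has order $M$. Consequently,
\[
\Gamma_M(S^{v_*,M}_t)\geq e^{M(d-1)t/2}\qquad\text{for all }t\geq0 .
\]
\end{theorem}

\begin{proof}
Suppose that the order is $n$ with $1\leq n<M$. After relabeling, there is $f\in H_M$ with $\Delta:=\Delta_{\{1,\dots,n\}}f(\vec y^{\,0},\vec y^{\,1})\neq0$.

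\textbf{Step 1.} We let particle $1$ record the position of particle $n+1$. Since $b$ is interacting and continuous, there are distinct points $x_1^0,\dots,x_M^0,x_{n+1}^1$ with
\[
\beta:=b(x_1^0,x_{n+1}^1)-b(x_1^0,x_{n+1}^0)\neq0 .
\]
For $i\leq n$, choose $x_i^1$ close to $x_i^0$, keeping all $M+n+1$ points distinct. This defines configurations $\vec x^{\,\sigma}$ for $\sigma\in\{0,1\}^{n+1}$. Let $V^\sigma$ be the velocity of particle $1$ in $\vec x^{\,\sigma}$. As $x_i^1\to x_i^0$ for $i\leq n$, we have $V^\sigma\to V^0+\sigma_{n+1}\beta/M$. We may therefore assume that $V^\sigma\neq V^{\sigma'}$ whenever $\sigma_{n+1}\neq\sigma'_{n+1}$.

Let $\vec\xi^{\,\sigma}=S^{b,M}_t\vec x^{\,\sigma}$ with $t>0$ small. Then $\xi_i^\sigma=\xi_{i'}^{\sigma'}$ is possible only if the two starting points agree. This means $i=i'$, and also $\sigma_i=\sigma_i'$ if $i\leq n+1$. For $i=1$ it further requires $\sigma_{n+1}=\sigma'_{n+1}$, because $\xi_1^\sigma=x_1^{\sigma_1}+tV^\sigma+O(t^2)$.

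\textbf{Step 2.} By Step 1, the assignments
\[
\xi_1^\sigma\mapsto y_1^{(\sigma_1+\sigma_{n+1})\bmod2},\qquad
\xi_i^\sigma\mapsto y_i^{\sigma_i}\quad(2\leq i\leq n),\qquad
\xi_i^\sigma\mapsto y_i^0\quad(i>n)
\]
define a map on a finite subset of $X$. Approximate it by $g\in G$, using Lemma~\ref{lem.jets}. The function $f\circ g\circ S^{b,M}_t$ belongs to $H_M$, and its mixed difference over the configurations $\vec x^{\,\sigma}$ is close to $2\Delta\neq0$. It thus has order at least $n+1$, a contradiction. The norm bound follows from Theorem~\ref{thm.lower}.
\end{proof}

\section{Invariant kernels in the mean field limit}\label{sec.mfl}

We now pass to kernels on $\Pb(X)$. By Proposition~\ref{prop.transfer}, the results apply to the mean field limit of any sequence for which each of the relevant Koopman operators is bounded uniformly in $M$.

\begin{theorem}\label{thm.poly}
Let $d\geq2$ and let $k$ be a continuous kernel on $\Pb(X)$. Suppose that $H_k$ contains a nonconstant function and is invariant under the fields in $\V$. Set
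\[
n=\Big\lfloor\frac2{d-1}\log\Gamma_k(S_1^{v_*})\Big\rfloor .
\]
\begin{enumerate}
\item We have $n\geq1$, and there is a continuous kernel $\kappa$ on $X^n$ such that
\begin{equation}\label{eq.multisum}
k(\mu,\nu)=\iint\kappa(\vec x,\vec y)\dd\mu^{\otimes n}(\vec x)\dd\nu^{\otimes n}(\vec y).
\end{equation}
Every $f\in H_k$ is of the form $f(\mu)=\int F\dd\mu^{\otimes n}$ with $F\in C(X^n)$. In particular, $k$ is not universal.
\item $H_k$ is not invariant under any interacting law.
\end{enumerate}
\end{theorem}

For $n=1$, the kernels \eqref{eq.multisum} are the mean field limits of double-sum kernels.

\begin{proof}
\textbf{Step 1.} By Proposition~\ref{prop.transfer}, each $k|_M$ satisfies Assumption~\ref{ass}, with Koopman norms at most those of $k$. If $f\in H_k$ is nonconstant, then so is $f|_M$ for all large $M$. Theorem~\ref{thm.lower} therefore shows that $n\geq1$, and that $f|_M$ has order at most $n$ for all $M$ and all $f\in H_k$. Invariance under an interacting law would contradict Theorem~\ref{thm.inter} for large $M$. This proves the second claim.

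\textbf{Step 2.} For $h\in C(\Pb(X))$ and $\vec x\in X^n$, define
\[
Ph(\vec x)=\frac1{n!}\sum_{\emptyset\neq A\subseteq\{1,\dots,n\}}(-1)^{n-|A|}|A|^n\,h\Big(\frac1{|A|}\sum_{i\in A}\delta_{x_i}\Big).
\]
If $h(\mu)=\int F\dd\mu^{\otimes n}$ with $F$ continuous and symmetric, then $F=Ph$ by the polarization identity for symmetric $n$-linear forms. Hence
\begin{equation}\label{eq.polar}
h(\mu)=\int Ph\dd\mu^{\otimes n}.
\end{equation}
Let $f\in H_k$ and $h_M(\mu)=\int f|_M\dd\mu^{\otimes M}$. By Step 1, $f|_M$ is a sum of continuous functions of at most $n$ particles, so $h_M$ has the above form and satisfies \eqref{eq.polar}. The $h_M$ are bounded by $\max|f|$, and converge pointwise to $f$ by the law of large numbers for empirical measures. By dominated convergence, $f$ satisfies \eqref{eq.polar} too.

\textbf{Step 3.} Replacing each evaluation $h(\nu)$ in the definition of $Ph(\vec x)$ by $k(\cdot,\nu)$ defines a continuous map $\Phi:X^n\to H_k$ with $Pf(\vec x)=\langle f,\Phi(\vec x)\rangle$. Step 2 gives $k(\cdot,\mu)=\int\Phi\dd\mu^{\otimes n}$, so \eqref{eq.multisum} holds with $\kappa(\vec x,\vec y)=\langle\Phi(\vec x),\Phi(\vec y)\rangle$. Finally, along any segment in $\Pb(X)$, all elements of $H_k$ are polynomials of degree at most $n$. So $k$ is not universal.
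\end{proof}

For $d=1$ the exponent in \eqref{eq.rate} vanishes, and we will see that the first claim of Theorem~\ref{thm.poly} has no counterpart. Interactions nevertheless destroy invariance, because they can compute a parity of $N$ bits in time $o(N)$.

\begin{theorem}\label{thm.d1}
Let $d=1$ and let $k$ be a continuous kernel on $\Pb(X)$. If $H_k$ is invariant under every law, then it consists of constant functions.
\end{theorem}

\begin{proof}
Suppose that $f\in H_k$ is nonconstant. We identify arcs with real intervals.

\textbf{Step 1.} We find one particle whose position can be read off from $f$. Choose $L\geq2$ such that $f|_L$ is nonconstant. The configurations with distinct entries form a dense open subset of the connected space $X^L$, with finitely many components. Hence $f|_L$ fails to be locally constant at one of them. Surround the entries of this configuration by disjoint open arcs $I_1,\dots,I_L$, all disjoint from a closed arc $D$ of positive length.

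Every small box around the configuration contains two points that differ in one entry only and have different values of $f|_L$. After relabeling, we thus have
\[
f|_L(p_0\pm\rho,q_0,x_3,\dots,x_L)=\alpha\pm\beta,\qquad\beta\neq0,
\]
where $x_i\in I_i$ and the closed disc $K$ of radius $2\rho>0$ about $(p_0,q_0)$ lies in $I_1\times I_2$. For $(p,q)\in I_1\times I_2$ and $\lambda\in\Pb(D)$, put
\[
\mu(p,q,\lambda)=\frac{1-\eta}L\Big(\delta_p+\delta_q+\sum_{i\geq3}\delta_{x_i}\Big)+\eta\lambda .
\]
By uniform continuity, we can fix $0<\eta<\min\{\rho,1\}$ such that
\begin{equation}\label{eq.read}
\big|f(\mu(p_0\pm r,q_0,\lambda))-(\alpha\pm\beta)\big|\leq|\beta|/4
\quad\text{for }|r-\rho|\leq\eta\text{ and all }\lambda .
\end{equation}

\textbf{Step 2.} We construct an amplifier and a twist. Let $V\in C_c^\infty(I_1\times I_2,\R^2)$. Under the law
\[
b(x,y)=\frac L{1-\eta}\big(V^1(x,y)+V^2(y,x)\big),
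\]
the measure $\mu(p,q,\lambda)$ evolves by $(\dot p,\dot q)=V(p,q)$, with all other mass at rest. Let $\mathsf A$ be the time-one map on $\Pb(X)$ for a field with $V=(\log2)(p-p_0-\rho,\,0)$ on $K$. Let $\mathsf R$ be the time-one map for a field with
\[
V=\pi(r-\rho)\,(q_0-q,\;p-p_0)\quad\text{on }\{|r-\rho|\leq\eta\},\qquad r=|(p,q)-(p_0,q_0)|.
\]
In these regions, $\mathsf A$ doubles $p-p_0-\rho$, and $\mathsf R$ rotates $(p,q)$ about $(p_0,q_0)$ by the angle $\pi(r-\rho)$.

\textbf{Step 3.} We transfer information from $\lambda$ to $p$. Fix $\chi\in C_c^\infty(I_1)$ with $\chi=1$ on $[p_0-2\rho,p_0+2\rho]$. Let $\mathcal D$ be the Fr\'echet space of smooth functions supported in $D$. For $\varphi\in\mathcal D$, let $\mathsf W_\varphi$ be the time-one map of the law $\eta^{-1}\chi(x)\varphi(y)$. Mass in $D$ does not move, so $\mathsf W_\varphi$ pushes any $\mu\in\Pb(X)$ along the flow of $\chi$ for the time $\eta^{-1}\int\varphi\dd\mu$. Consequently, $\mathsf W_{\varphi+\varphi'}=\mathsf W_\varphi\circ\mathsf W_{\varphi'}$, and $\varphi\mapsto\mathsf W_\varphi\mu$ is continuous.

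The sets $\{\varphi:\Gamma_k(\mathsf W_{\varphi})\leq R,\ \Gamma_k(\mathsf W_{-\varphi})\leq R\}$, $R\in\N$, are therefore closed, and they cover $\mathcal D$. By Baire's theorem, one of them has an interior point $\varphi_0$. Writing $\mathsf W_\varphi=\mathsf W_{\varphi_0+\varphi}\circ\mathsf W_{-\varphi_0}$, we find $m\in\N$ and $\delta>0$ with
\begin{equation}\label{eq.baire}
\Gamma_k(\mathsf W_\varphi)\leq R^2\qquad\text{whenever }\|\varphi\|_{C^m}\leq\delta .
\end{equation}

\textbf{Step 4.} We compute parities. Let $N=16^\ell$ be large, and take $2N$ equally spaced points $\zeta_i^0,\zeta_i^1$, $1\leq i\leq N$, spanning the middle third of $D$. For $a,\theta\in\{0,1\}^N$, set
\[
\lambda_a=\frac1N\sum_i\delta_{\zeta_i^{a_i}},\qquad
\mu_a=\mu(p_0+\rho,q_0,\lambda_a),\qquad
Z=\sum_i(-1)^i\theta_ia_i .
\]
Using bump functions with disjoint supports, choose $\varphi_\theta\in\mathcal D$ with
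\[
\varphi_\theta(\zeta_i^0)=0,\qquad\varphi_\theta(\zeta_i^1)=(-1)^i\theta_iN^{-m-1},\qquad\|\varphi_\theta\|_{C^m}=O(1/N).
\]
Define
\[
f_\theta=f\circ\mathsf R^{N^{3/4}}\circ\mathsf A^{(4m+5)\ell}\circ\mathsf W_{\varphi_\theta}.
\]
By \eqref{eq.baire} and submultiplicativity, $\|f_\theta\|\leq e^{CN^{3/4}}$, with $C$ independent of $N$ and $\theta$.

Suppose that $|Z|\leq\eta N^{3/4}$, and follow $\mu_a$ through the three maps. The first shifts $p$ by $N^{-m-2}Z$. The second multiplies this shift by $N^{m+5/4}$, giving $N^{-3/4}Z$. The third rotates by the angle $\pi Z$. Since $Z\equiv\theta\cdot a\pmod2$, \eqref{eq.read} yields
\begin{equation}\label{eq.parity}
\big|f_\theta(\mu_a)-\alpha-(-1)^{\theta\cdot a}\beta\big|\leq|\beta|/4 .
\end{equation}

\textbf{Step 5.} Let $a$ and $\theta$ be independent and uniformly distributed. Then $Z$ has mean zero and variance at most $N$, so \eqref{eq.parity} holds with probability tending to one. Moreover, $\E(-1)^{\theta\cdot a}=2^{-N}$ and $|f_\theta|\leq\max|f|$. For large $N$, the Cauchy--Schwarz inequality and the orthogonality of the characters $\theta\mapsto(-1)^{\theta\cdot a}$ give
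\begin{align*}
\frac{|\beta|}2&\leq\big|\E\,(-1)^{\theta\cdot a}f_\theta(\mu_a)\big|
\leq\max_\theta\|f_\theta\|\,\Big(\E_\theta\big\|\E_a(-1)^{\theta\cdot a}k(\cdot,\mu_a)\big\|^2\Big)^{1/2}\\
&\leq e^{CN^{3/4}}\,2^{-N/2}(\max k)^{1/2}.
\end{align*}
The right-hand side tends to zero, a contradiction.
\end{proof}

\section{Examples}\label{sec.ex}

The following constructions show that the preceding results are sharp in several respects.

\subsection{Powers of double-sum kernels}

For $s>d/2$, let $k_s$ be the reproducing kernel of the Sobolev space $H^s(X)$, and set
\[
k_{s,n}(\mu,\nu)=\Big(\iint k_s(x,y)\dd\mu(x)\dd\nu(y)\Big)^n .
\]
For a kernel satisfying Assumption~\ref{ass}, define the \emph{growth rate}
\[
\omega=\lim_{\ell\to\infty}\frac1\ell\log\Gamma_M(S_\ell^{v_*,M}),\qquad \ell\in\N.
\]

\begin{proposition}\label{prop.sharp}
Let $d\geq2$ and $1\leq n\leq M$. The RKHS of $k_{s,n}$ is invariant under all external fields. The RKHS of $k_{s,n}|_M$ has order $n$ and growth rate at most $n(s-\frac12)$.
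\end{proposition}

\begin{proof}
A smooth diffeomorphism $\phi$ acts boundedly on $H^s(X)$, say with norm $C$. Integrating $k_s\circ\phi\preceq C^2k_s$ and taking the $n$-th power gives $\Gamma_{k_{s,n}}(\phi)\leq C^n$.

The sections of $k_{s,n}|_M$ have order at most $n$, hence so does every element of its RKHS. This RKHS contains $(\frac1M\sum_ih(x_i))^n$ for $h\in H^s(X)$, whose mixed difference in the first $n$ particles is $n!M^{-n}\prod_{i\leq n}(h(y_i^0)-h(y_i^1))$. So the order is $n$.

Let $\phi_t$ be the flow of $v_*$. For smooth $h$, the function $w=h\circ\phi_t$ solves $\partial_tw=\sin(x^1)\partial_1w$. Differentiating and integrating by parts gives, in $L^2$ norms,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\partial^\alpha w\|^2
\leq\Big|\alpha_1-\frac12\Big|\,\|\partial^\alpha w\|^2
+C_\alpha\|\partial^\alpha w\|\sum_{1\leq l<\alpha_1}\|\partial^{\alpha-le_1}w\| .
\]
Gronwall's inequality and induction on $\alpha_1$ yield $\|w\|_{H^m}\leq C_m(1+t)^me^{(m-1/2)t}\|h\|_{H^m}$ for integers $m\geq1$ and $t\geq0$. Since $s>1$, interpolation between $H^1$ and some $H^m$ bounds the exponential rate on $H^s$ by $s-\frac12$. The claim follows from the first paragraph and Proposition~\ref{prop.transfer}.
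\end{proof}

Letting $s\downarrow d/2$ and comparing with Theorem~\ref{thm.lower} identifies the optimal rate.

\begin{corollary}
Let $1\leq n\leq M$. Among all kernels satisfying Assumption~\ref{ass} whose RKHS has order $n$, the infimum of the growth rate is exactly $n(d-1)/2$.
\end{corollary}

\begin{remark}\label{rem.full}
The linear dependence on $M$ in Theorem~\ref{thm.inter} is also correct. For $s>dM/2$, the symmetric functions in $H^s(X^M)$ form an RKHS that is invariant under every law. In the energy estimate above, the leading coefficient becomes $\sum_{i\leq M}|\alpha_{i,1}-\frac12|\leq|\alpha|+M/2$, where $\alpha_{i,1}$ counts derivatives in $x_i^1$. Hence $\omega\leq s+M/2$. The optimal rate for nonconstant spaces that are invariant under all laws thus lies between $M(d-1)/2$ and $M(d+1)/2$.
\end{remark}

\subsection{A universal invariant kernel on the circle}

Let $d=1$ and $N\geq2$. Distinct points $\vec z=(z_1,\dots,z_N)$ in counterclockwise order divide $X$ into arcs $I_i=[z_i,z_{i+1})$, where $z_{N+1}=z_1$. Let $\pi_N$ be the probability measure on such tuples with Lebesgue density proportional to $\prod_i|I_i|^{1/N-1}$. Thus $z_1$ is uniform, and the normalized arc lengths have a Dirichlet distribution. These are finite-dimensional marginals of the process used in \cite{RS}, and the estimate in Step 2 below is a finite-dimensional form of the quasi-invariance proved there. Define
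\[
K_{\vec z}(\mu,\nu)=\exp\Big(-\frac1N\sum_{i=1}^N|\mu(I_i)-\nu(I_i)|\Big),\qquad
k_N=\int K_{\vec z}\dd\pi_N(\vec z),\qquad k=\sum_{N\geq2}2^{1-N}k_N .
\]

\begin{theorem}\label{thm.circle}
The function $k$ is a universal kernel on $\Pb(X)$. It is bounded by $1$ and $\frac1\pi$-Lipschitz in each argument. For every external field $v$ and all $t\in\R$,
\[
\Gamma_k(S_t^v)\leq\exp\big(|t|\,\|v''\|_{L^1}\big).
\]
The same bound holds for $k|_M$, for every $M$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Each $K_{\vec z}$ is a product of pull-backs of Laplace kernels, so $k$ is a kernel bounded by $1$. By rotation invariance, each $z_i$ is uniform. The arc $I_i$ therefore separates two given points $x,x'$ with probability at most $\operatorname{dist}(x,x')/\pi$. Integrating over an optimal coupling gives $\int|\mu(I_i)-\mu'(I_i)|\dd\pi_N\leq\dkr(\mu,\mu')/\pi$, which implies the Lipschitz bound.

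\textbf{Step 2.} Let $\phi$ be a smooth orientation preserving diffeomorphism, and let $V$ be the total variation of $\log\phi'$. We have $K_{\phi(\vec z)}(\phi_\#\mu,\phi_\#\nu)=K_{\vec z}(\mu,\nu)$. A change of variables gives $k_N\circ\phi=\int K_{\vec z}\,J(\vec z)\dd\pi_N$, where
\[
J(\vec z)=\prod_i\phi'(z_i)\Big(\frac{|\phi(I_i)|}{|I_i|}\Big)^{1/N-1}
=\prod_i\frac{\phi'(z_i)}{\phi'(w_i)}\cdot\prod_i\phi'(w_i)^{1/N}
\]
and the $w_i\in I_i$ come from the mean value theorem. The arcs are disjoint, so the first product is at most $e^V$, as in Denjoy's distortion estimate. The second is at most $\max\phi'\leq e^V$, since $\phi'=1$ somewhere. Hence $k_N\circ\phi\preceq e^{2V}k_N$ for all $N$, and $\Gamma_k(\phi)\leq e^V$.

For the flow of $v$, we have $\log\phi_t'=\int_0^tv'\circ\phi_\tau\dd\tau$. Each $v'\circ\phi_\tau$ has total variation $\|v''\|_{L^1}$, so $V\leq|t|\,\|v''\|_{L^1}$. Proposition~\ref{prop.transfer} transfers the bound to $k|_M$.

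\textbf{Step 3.} For universality, let $\Lambda$ be a finite signed Borel measure on $\Pb(X)$ that annihilates $H_k$. Then $\iint k\dd\Lambda\dd\Lambda=0$. With a product $\varrho$ of Cauchy densities,
\[
\iint K_{\vec z}\dd\Lambda\dd\Lambda
=\int_{\R^N}\Big|\int e^{\ii\sum_j\xi_j\mu(I_j)}\dd\Lambda(\mu)\Big|^2\varrho(\xi)\dd\xi\geq0 .
\]
This expression must vanish for every $N$ and $\pi_N$-almost every $\vec z$. For such $\vec z$, we get $\int\exp(\ii\int h\dd\mu)\dd\Lambda(\mu)=0$ for all real step functions $h$ on the partition. The densities of the $\pi_N$ are positive, so these partitions can have arbitrarily small mesh. The identity therefore extends to all real $h\in C(X)$. By the Stone--Weierstrass theorem, the functions $\mu\mapsto\exp(\ii\int h\dd\mu)$ span a dense subspace of $C(\Pb(X),\mathbb C)$. Thus $\Lambda=0$, and $H_k$ is dense by the Hahn--Banach theorem.
\end{proof}

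\subsection{Kernels adapted to a single flow}

No obstruction arises from one known law $b$, by the familiar device of averaging in time. Let $k_0$ be a universal kernel on $\Pb(X)$, for example a Gaussian-type kernel from \cite{CS}, and set
\[
k^b=\int_\R e^{-|t|}\,k_0\circ S_t^b\dd t .
\]
This kernel is continuous, and shifting $t$ gives $k^b\circ S^b_\tau\preceq e^{|\tau|}k^b$. It is also universal. Indeed, if $\iint k^b\dd\Lambda\dd\Lambda=0$, then the nonnegative continuous function $t\mapsto\iint k_0\circ S^b_t\dd\Lambda\dd\Lambda$ vanishes, and $t=0$ gives $\Lambda=0$. The results of Section~\ref{sec.mfl} therefore require a family of dynamics.

\section{Conclusion}\label{sec.concl}

Although kernels and their RKHSs pass to the mean field limit, invariance under a class of dynamics in general does not. In dimension $d\geq2$, finitely many external fields leave only multiple-sum kernels, and each additional particle in an observable raises the optimal growth rate by exactly $(d-1)/2$. One further interacting law leaves only constants. On the circle, universality is compatible with all external fields, but not with all interactions. Error bounds that are uniform in $M$ and rely on one invariant RKHS must therefore restrict the class of dynamics or adapt the kernel to it.

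Two points remain open. We have not determined the exact constant in Remark~\ref{rem.full}. On the circle, we do not know whether one interacting law, together with all external fields, already forces constants.

\end{document}
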